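\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\T}{{\tt T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}[section]
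\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Cyclic reflective Kaczmarz algorithms and\\ the quantum pass complexity of least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deterministic algorithms of [Shao, SIAM J. Matrix Anal. Appl. 44(1), 212--239, 2023] and [Shao, arXiv:2407.19226] reflect a point through the equations of $A\bx=\bb$ in cyclic order and average the iterates. For inconsistent systems the average misses the least squares solution, and it was left open how to repair this. First, we show that the same cyclic sweep, applied to a system with extra unknowns and followed by a fixed rotation, has exactly the least squares solution at its centre. This holds for every partition of the rows into $p$ blocks and every order of the blocks. The inverse eigengap is at most $12\kappa\lceil\log_2p\rceil$, which is linear in the condition number $\kappa$. Second, we deduce that a quantum computer with polylogarithmically many qubits, reading the rows of a dense matrix repeatedly in one fixed order, can prepare the least squares solution in $\tO(\kappa+\rho\kappa^2)$ passes, where $\rho$ bounds the relative residual. Third, we prove a matching lower bound for all $\kappa$ and $\rho$. It also shows that a published upper bound on the quantum communication complexity of regression cannot hold for inconsistent systems.
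\end{abstract}

\section{Introduction}

Kaczmarz methods solve a linear system while looking at only a few equations at a time. Let $A\in\mathbb{R}^{m\times n}$ and $\bb\in\mathbb{R}^m$, and split their rows into blocks $(A_1,\bb_1),\ldots,(A_p,\bb_p)$, which may be single rows. The reflective Kaczmarz algorithm repeats the step
\begin{equation}\label{eq:reflect}
\bx\ \leftarrow\ \bx+2A_i^+(\bb_i-A_i\bx).
\end{equation}
Steinerberger \cite{steinerberger} studied it with $i$ random, Shao \cite{shao23} with $i$ cyclic, and Shao \cite{shao24} extended both versions to blocks. Each step is an isometry. For a consistent system the iterates therefore lie on a sphere around a solution, and their average approximates its centre.

Neither version solves least squares. Let $\bx_*=A^+\bb$ and $\bc=\bb-A\bx_*$. For the random version, the bound of \cite[Theorem 3.3]{shao24} contains a term of order $\|\bc\|^2/\sigma_{\min}(A)^2$ that does not decay. For the cyclic version, the centre solves $A^\T W^{-1}A\bx=A^\T W^{-1}\bb$, where $W$ is lower triangular and $W+W^\T=2AA^\T$. Modifying the cyclic algorithm so that it solves least squares is posed as a problem in \cite[Section 1.1.2]{shao23} and pursued in \cite[Section 5.3]{shao24}. The cyclic algorithm has two further weaknesses. It needs $m-{\rm Rank}(A)$ to be even. Also, the number of sweeps is governed by an inverse eigengap $\eta$, for which the known worst-case bound $O(\kappa^2\log m)$ is quadratic in the condition number \cite{shao23}.

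All three difficulties come from one antisymmetric matrix, and we show how to cancel it exactly. Since the resulting algorithm still consists of isometries, it can act on the amplitudes of a quantum state. This lets us determine, up to logarithmic factors, how many passes over the data a small quantum computer needs to solve least squares. The three main results are described below.

\subsection{A cyclic algorithm centred at the least squares solution}

We add a slack variable to each equation, and a vector of $n$ extra unknowns to each non-root node of a binary tree whose leaves are the blocks. One cycle applies \eqref{eq:reflect} to the enlarged blocks $1,\ldots,p$ in this order, rotates each pair of sibling vectors by a fixed angle, and multiplies the slack variables by a phase. Theorem \ref{thm:main} shows that the cycle has a unique fixed point, that its $\bx$-part is $\bx_*$, and that
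\begin{equation}\label{eq:intro}
\eta\leq 12\,\kappa\lceil\log_2p\rceil,\qquad
\left\|\bx_*-\frac1N\sum_{k=0}^{N-1}\bx_k\right\|^2
\leq\frac{\eta^2}{N^2}\left(\|\bx_*-\bx_0\|^2+\frac{9\|\bc\|^2}{\sigma_{\min}(A)^2}\right).
\end{equation}
There is no parity condition, and restarting gives linear convergence. If the blocks may also be visited in reverse order, then $2m$ extra unknowns suffice and $\eta=O(\kappa\sqrt{\log p})$.

Earlier Kaczmarz methods reach $\bx_*$ by letting the relaxation parameter tend to zero \cite{censor} or by also using the columns of $A$ \cite{zouzias}, and they are not isometric. Several of our ingredients are classical: slack variables \cite{herman}, symmetric sweeps \cite{bjorckelfving}, extra columns that remove the coupling between blocks \cite{duff}, the scaled augmented system \cite{bjorck}, the dyadic splitting of a triangular matrix \cite{kwapien}, and the square-root gap of a product of two reflections \cite{szegedy}. The new step is the exact cancellation in Lemma \ref{lem:cancel} and Proposition \ref{prop:key}.

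\subsection{Least squares in a quantum stream}

Suppose that the rows of $(A,\bb)$ arrive one after another, in the same order in every pass. We have polylogarithmically many qubits and want the state $\ket{\bx_*}=\bx_*/\|\bx_*\|$. The standard block-encoding of a stacked matrix takes one pass and has normalisation $(\sum_i\|A_i\|^2)^{1/2}$ \cite[Lemma 5]{montanaro}. For single rows this is the Frobenius norm. The resulting number of passes is $\|A\|_{\tt F}\|A^+\|\geq\sqrt n$, even when $A$ is orthogonal.

We show that the operator norm can replace the Frobenius norm, up to logarithmic factors, in any algorithm based on block-encodings (Theorem \ref{thm:simulate} and Lemma \ref{lem:encode}). For least squares with $\|\bc\|\leq\rho\|\bb\|$, the number of passes becomes
\begin{equation}\label{eq:passes}
\tO(\kappa+\rho\kappa^2),
\end{equation}
with no sparsity assumption (Theorem \ref{thm:upper}).

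The main obstacle is that quantum linear algebra uses the inverses of its oracles, and in general it has to \cite{tang}. The inverse of a sweep reads the stream backwards. Our cycle avoids this because a forward sweep simulates a single large reflection, which is its own inverse. In the language of Belovs, Jeffery and Yolcu \cite{belovs}, the sweep is a transducer for that reflection, and Section \ref{sec:simulate} adapts their method of composing and running transducers.

Quantum row iterations with projections were studied in \cite{shaoxiang}. Fang et al.\ \cite{fang} accelerate a product of projections for local frustration-free Hamiltonians. They use the reversed product, and they need each term to commute with all but a few others. Zhao et al.\ \cite{zhao} obtain quantum space advantages from random samples of the data, whereas our order is fixed and arbitrary.

\subsection{Lower bounds}

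Theorem \ref{thm:lower} shows that two parties who each hold some of the equations must exchange $\Omega(\kappa+\rho\kappa^2)$ qubits. So \eqref{eq:passes} is optimal up to logarithmic factors. The second term is the counterpart of the residual term in the perturbation theory of least squares \cite{wedin}.

This has a consequence for the coordinator model of Montanaro and Shao \cite{montanaro}, in which $p$ parties hold one block each and talk to a referee. They state the bounds $\Omega(p\kappa)$ and $\tO(p^{1.5}\kappa/\gamma)$, where $\gamma=\|A\bx_*\|/\|\bb\|$ \cite[Table 2]{montanaro}. Our lower bound contradicts that upper bound for inconsistent systems, already for $p=2$ and $\gamma\geq\sqrt3/2$. We replace it by $\tO(p(\kappa+\rho\kappa^2))$, which is optimal among protocols with a fixed communication pattern (Corollary \ref{cor:tight}).

\section{Preliminaries}

\subsection{Notation}

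Throughout, $A$ has full column rank, $p\geq2$ and $d=\lceil\log_2p\rceil$. We are given numbers $\Lambda\geq\|A\|$ and $0<\sigma\leq\sigma_{\min}(A)$, and we put $\kappa=\Lambda/\sigma$. In \eqref{eq:intro} these bounds were taken to be exact. Norms are Euclidean or operator norms, $M^+$ is the pseudoinverse of $M$, and $\ii=\sqrt{-1}$. The notation $\tO$ hides factors polylogarithmic in $mn\kappa/\eps$, where $\eps$ is the error.

If a unitary matrix $U$ has eigenvalues $e^{2\ii\theta_j}$, we set
\[
\eta(U)=\frac1{\min_j|\sin\theta_j|}=2\|(I-U)^{-1}\|.
\]
This is the inverse eigengap of \cite{shao24}, except that we do not discard the eigenvalue $1$. Summing a geometric series gives
\begin{equation}\label{eq:average}
\left\|\frac1N\sum_{k=0}^{N-1}U^k\right\|\leq\frac{\eta(U)}N.
\end{equation}

\subsection{One sweep of reflections}

A \emph{sweep} through the block equations $C_i\bs=\bff_i$ applies the reflection \eqref{eq:reflect} for each of them in turn. We use the following form of the product formula \cite[Lemma 5.4]{shao24}. Describing an isometry by midpoints and increments is familiar from lossless networks \cite{fettweis}.

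\begin{lem}\label{lem:sweep}
Let $C$ be a real matrix whose row blocks $C_i$ have full row rank, and let $K$ be the antisymmetric matrix with blocks $K_{ij}=\sgn(i-j)\,C_iC_j^\T$. Suppose that a sweep maps $\bs$ to $\bs^\circ$, and let $\bar\bs=(\bs+\bs^\circ)/2$. Then there is a vector $\bu$ such that
\begin{equation}\label{eq:sweep}
\bs^\circ-\bs=2C^\T\bu,\qquad C\bar\bs+K\bu=\bff.
\end{equation}
\end{lem}

\begin{proof}
The $i$-th reflection adds $2C_i^\T\bu_i$ to the current point, where
\[
C_iC_i^\T\bu_i=\bff_i-C_i\Big(\bs+2\sum_{j<i}C_j^\T\bu_j\Big).
\]
This gives the first identity. Substituting $\bs=\bar\bs-\sum_jC_j^\T\bu_j$ gives the second.
\end{proof}

A fixed point of the sweep thus satisfies $C^\T\bu=0$ and $C\bs+K\bu=\bff$. These would be the least squares equations if $K$ were a nonzero multiple of the identity.

\subsection{Tools for the quantum results}

The facts below are used only in Sections \ref{sec:stream} and \ref{sec:lower}. A \emph{block-encoding} of $M$ with normalisation $\lambda$ is a unitary whose top-left block is $M/\lambda$. A call to a unitary may be controlled or inverted. Errors in states are measured in trace distance.

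\begin{fact}[\cite{gilyen}]\label{fact:arith}
Block-encodings of $M_j$ with normalisations $\lambda_j$ give, with one call to each, block-encodings of $\prod_jM_j$ and $\sum_jM_j$ with normalisations $\prod_j\lambda_j$ and $\sum_j\lambda_j$. If a unitary prepares a state whose component in a known subspace has norm at least $a$, then amplitude amplification prepares the normalised component to error $\eps$ with $O(a^{-1}\log(1/\eps))$ calls.
\end{fact}

\begin{fact}[\cite{costa}]\label{fact:qls}
Suppose that we have a block-encoding with normalisation $\lambda$ of an invertible matrix $M$, a bound $\chi\geq\lambda\|M^{-1}\|$, and a unitary preparing $\ket{\bg}$. Then $\ket{M^{-1}\bg}$ can be prepared to error $\eps$ with $\chi\,{\rm polylog}(\chi/\eps)$ calls and ${\rm polylog}(\chi/\eps)$ extra qubits.
\end{fact}

\begin{fact}[\cite{ams}]\label{fact:ams}
For some $k=O(\delta^{-2}\log(1/\eps))$ there are a random matrix $\Omega\in\{\pm1\}^{k\times n}$, determined by $O(k\log n)$ random bits, and a nonnegative function $F$ with the following property. For each $\bv\in\mathbb{R}^n$, we have $|F(\Omega\bv)-\|\bv\|^2|\leq\delta\|\bv\|^2$ with probability at least $1-\eps$.
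\end{fact}

\begin{fact}[a special case of \cite{razborov}]\label{fact:razborov}
Let $4$ divide $N$, and let Alice and Bob hold sets $J_1,J_2\subseteq\{1,\ldots,N\}$ respectively. Deciding with bounded error whether $|J_1\cap J_2|=N/4$ requires $\Omega(N)$ qubits of communication, even with prior entanglement.
\end{fact}

\section{Deterministic reflective Kaczmarz algorithms for least squares}

\subsection{The algorithms}

Each of the two algorithms has a parameter $h\geq1$. Put
\begin{equation}\label{eq:parameters}
\alpha=2h\Lambda,\qquad B=A/\alpha,\qquad\bff=\bb/\alpha,\qquad\phi=\frac{\sigma}{2\alpha}=\frac1{4h\kappa}.
\end{equation}
The state is $\bs=(\bw,\by)$. Here $\bw=(\bx,\bz)\in\mathbb{C}^n\times\mathbb{C}^m$ consists of the original unknowns and the slack variables, and $\by$ is auxiliary. Each algorithm is given by an affine isometry $\cS_\bb$.

\begin{itemize}
\item {\bf Algorithm 1 (one-way).} Let $h=d$. Label block $i$ by the $d$-bit binary expansion of $i-1$, and write $\nu\preceq i$ if $\nu$ is one of the $d$ nonempty prefixes of this label. The vector $\by$ has a component $\by_\nu\in\mathbb{C}^n$ for each binary string $\nu$ of length $1,\ldots,d$. The map $\cS_\bb$ first sweeps through
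\begin{equation}\label{eq:alg1}
B_i\Big(\bx+\frac1{\sqrt d}\sum_{\nu\preceq i}\by_\nu\Big)+\bz_i=\bff_i,\qquad i=1,\ldots,p.
\end{equation}
Then, for each string $\mu$ of length $\ell\in\{0,\ldots,d-1\}$, it applies the rotation
\begin{equation}\label{eq:rotation}
\begin{pmatrix}\by_{\mu0}\\ \by_{\mu1}\end{pmatrix}\leftarrow
\frac1{g^2+1}\begin{pmatrix}g^2-1&2g\\-2g&g^2-1\end{pmatrix}
\begin{pmatrix}\by_{\mu0}\\ \by_{\mu1}\end{pmatrix},\qquad g=d+\ell.
\end{equation}

\item {\bf Algorithm 2 (two-way).} Let $h=\sqrt d$ and $\by\in\mathbb{C}^m$. The map $\cS_\bb$ is the sweep through the $2p$ blocks
\begin{equation}\label{eq:alg2}
B_i\bx+\bz_i+\by_i=\bff_i\quad(i=1,\ldots,p),\qquad
B_i\bx+\bz_i-\by_i=\bff_i\quad(i=p,\ldots,1).
\end{equation}
\end{itemize}

Let $\Phi$ multiply $\bz$ by $-e^{2\ii\phi}$ and fix the other unknowns. In both algorithms a \emph{cycle} is
\begin{equation}\label{eq:cycle}
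\bs_{k+1}=\Phi\,\cS_\bb(\bs_k),\qquad k=0,1,2,\ldots.
\end{equation}
We write $\cS$ for the linear part of $\cS_\bb$, obtained by setting $\bb=0$, and $U=\Phi\cS$. Both are unitary. A reflection requires a solve with $I+2B_iB_i^\T$ or $2I+B_iB_i^\T$. These matrices have condition number at most $3/2$, and they are scalars for single rows.

\subsection{A sweep simulates one block Householder reflection}

Let $C_0=(B\ \ I_m)$. The reflection through the solution set of the whole system $B\bx+\bz=\bff$, and its linear part, are
\begin{equation}\label{eq:H}
\cH_\bb(\bw)=\bw+2C_0^+(\bff-C_0\bw),\qquad\cH=I-2C_0^+C_0.
\end{equation}
We will show that $\cS_\bb$ acts on $\bw$ as $\cH_\bb$ whenever it leaves $\by$ unchanged.

For Algorithm 1, write \eqref{eq:alg1} as $C_0\bw+E\by=\bff$. Define an antisymmetric matrix $X$ by
\[
(X\by)_{\mu0}=(d+\ell)\,\by_{\mu1},\qquad(X\by)_{\mu1}=-(d+\ell)\,\by_{\mu0},
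\]
where $\ell$ is the length of $\mu$. A $2\times2$ computation shows that \eqref{eq:rotation} is the map $(X+I)^{-1}(X-I)$.

\begin{lem}\label{lem:cancel}
Let $K$ be the matrix of Lemma \ref{lem:sweep} for the system \eqref{eq:alg1}. Then
\[
K+EXE^\T=0,\qquad\|E\|\leq\frac1{2d},\qquad\|X\pm I\|\leq2d.
\]
\end{lem}

\begin{proof}
Let $i<j$, and let $\mu$ be the longest common prefix of their labels, of length $\ell$. Blocks $i$ and $j$ share the unknown $\bx$ and exactly $\ell$ of the $\by_\nu$. Hence
\[
K_{ij}=-\Big(1+\frac\ell d\Big)B_iB_j^\T.
\]
The matrix $X$ couples only siblings. The only siblings $\nu,\nu'$ with $\nu\preceq i$ and $\nu'\preceq j$ are $\nu=\mu0$ and $\nu'=\mu1$. Therefore
\[
(EXE^\T)_{ij}=\frac{d+\ell}{d}\,B_iB_j^\T=-K_{ij}.
\]
The diagonal blocks of $EXE^\T$ vanish, since two siblings are never prefixes of the same label. The case $i>j$ follows by antisymmetry.

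For the norm of $E$, note that the strings of a given length partition the blocks, and that a submatrix of $B$ has norm at most $\|B\|$. Thus
\[
\|E^\T\bu\|^2=\frac1d\sum_{\nu}\Big\|\sum_{i:\,\nu\preceq i}B_i^\T\bu_i\Big\|^2\leq\|B\|^2\|\bu\|^2,
\]
and $\|B\|\leq1/(2d)$. Finally, $\|X\pm I\|^2=1+(2d-1)^2\leq4d^2$.
\end{proof}

\begin{prop}\label{prop:key}
For either algorithm, let $(\bw',\by')=\cS_\bb(\bw,\by)$. Then
\begin{align}
\|\bw'-\cH_\bb(\bw)\|&\leq\|\by'-\by\|,\label{eq:key1}\\
\|\by\|&\leq\tfrac12\|\bw'-\bw\|+h\|\by'-\by\|.\label{eq:key2}
\end{align}
\end{prop}

\begin{proof}
Let $\br=(\by'-\by)/2$ and $\bar\bw=(\bw+\bw')/2$. We claim that there are vectors $\bu,\be$ with
\begin{equation}\label{eq:claim}
\bw'-\bw=2C_0^\T\bu,\qquad C_0\bar\bw=\bff+\be,\qquad\|\be\|\leq\|\br\|,\qquad\|\by\|\leq\|\bu\|+2h\|\br\|.
\end{equation}
The claim implies the proposition. Indeed, the two identities give $C_0C_0^\T\bu=\bff-C_0\bw+\be$, and hence $\bw'=\cH_\bb(\bw)+2C_0^+\be$. Since $C_0C_0^\T=I+BB^\T$, we have $\|C_0^+\|\leq1$ and $\|\bu\|\leq\|C_0^\T\bu\|=\|\bw'-\bw\|/2$.

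\emph{Algorithm 1.} Take $\bu$ from Lemma \ref{lem:sweep}, and let $\bar\by$ be the midpoint of $\by$ over the sweep. The sweep moves $\by=\bar\by-E^\T\bu$ to $\bar\by+E^\T\bu$, so the rotation gives
\[
(X+I)\by'=(X-I)(\bar\by+E^\T\bu).
\]
Subtracting $(X+I)\by=(X+I)(\bar\by-E^\T\bu)$ yields
\[
\bar\by=XE^\T\bu-(X+I)\br.
\]
Insert this into $C_0\bar\bw+E\bar\by+K\bu=\bff$. By Lemma \ref{lem:cancel} the terms in $\bu$ cancel, and we obtain $\be=E(X+I)\br$. Moreover, $\by=(X-I)E^\T\bu-(X+I)\br$. The norm bounds in Lemma \ref{lem:cancel} now give \eqref{eq:claim}.

\emph{Algorithm 2.} Let $G=BB^\T$, and let $K_0$ have blocks $\sgn(i-j)B_iB_j^\T$. Let $\bu_+$ and $\bu_-$ be the multipliers of Lemma \ref{lem:sweep} for the forward and backward blocks. The inner products of forward rows with backward rows form the matrix $G+I-I=G$. So \eqref{eq:sweep} reads
\[
C_0\bar\bw+\bar\by+K_0\bu_+-G\bu_-=\bff,\qquad
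C_0\bar\bw-\bar\by+G\bu_+-K_0\bu_-=\bff,
\]
with $\bw'-\bw=2C_0^\T(\bu_++\bu_-)$ and $\br=\bu_+-\bu_-$. Put $\bu=\bu_++\bu_-$. Adding and subtracting the two equations gives
\[
\be=-\tfrac12(G+K_0)\br,\qquad\by=\bar\by-\br=\tfrac12(G-K_0)\bu-\br.
\]
It remains to check that $\|G\pm K_0\|\leq2$. Split $K_0$ into $d$ parts according to the length of the longest common prefix of the labels of $i$ and $j$. Each part is a direct sum of matrices $\big(\begin{smallmatrix}0&-M^\T\\M&0\end{smallmatrix}\big)$ with $M$ a submatrix of $G$. Hence $\|G\pm K_0\|\leq(d+1)\|G\|\leq(d+1)/(4d)\leq2$.
\end{proof}

When $\bb=0$, inequality \eqref{eq:key1} gives $\|\bw'\|\leq\|\bw\|+\|\by'-\by\|$. Then \eqref{eq:key2} implies
\begin{equation}\label{eq:key3}
\|\by\|\leq\|\bw\|+\tfrac32h\|\by'-\by\|.
\end{equation}

\subsection{The centre and the convergence rate}

\begin{lem}\label{lem:gap}
For all $\bw$ we have $\|\Phi\cH\bw-\bw\|\geq2\sin\phi\,\|\bw\|$.
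\end{lem}

\begin{proof}
On the subspace $\{(0,\bz):B^\T\bz=0\}$ we have $\cH=-I$, so $\Phi\cH=e^{2\ii\phi}I$. Its orthogonal complement splits into invariant planes, one for each pair of singular vectors of $B$. Write the singular value as $\tan\psi$, so that $2\phi\leq\tan\psi\leq1/2$. On this plane,
\[
\Phi\cH=\begin{pmatrix}\cos2\psi&-\sin2\psi\\e^{2\ii\phi}\sin2\psi&e^{2\ii\phi}\cos2\psi\end{pmatrix}.
\]
From the trace and the determinant, the eigenvalues are $e^{\ii(\phi\pm\omega)}$, where $\cos\omega=\cos\phi\cos2\psi$. Thus
\[
\pi/2\geq\omega\geq2\psi\geq2\arctan(2\phi)\geq3\phi,
\]
using $\phi\leq1/4$. Every eigenvalue of the unitary matrix $\Phi\cH$ therefore has an argument whose absolute value lies in $[2\phi,\pi]$.
\end{proof}

\begin{thm}[Convergence of Algorithms 1 and 2 for least squares]\label{thm:main}
For either algorithm, and for every partition and order of the rows, the following statements hold.
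\begin{enumerate}
\item $\eta(U)\leq12h\kappa$.
\item The cycle \eqref{eq:cycle} has a unique fixed point $\bs_*$. Its $\bx$-part is $\bx_*=A^+\bb$, and its other parts satisfy $\|\by_*\|^2+\|\bz_*\|^2\leq9\|\bc\|^2/\sigma^2$.
\item The points $\bs_k$ lie on a sphere centred at $\bs_*$, and
\[
\left\|\bs_*-\frac1N\sum_{k=0}^{N-1}\bs_k\right\|\leq\frac{12h\kappa}N\|\bs_*-\bs_0\|.
\]
\end{enumerate}
\end{thm}

\begin{proof}
We use $\sin\phi\geq0.98\,\phi$, which holds because $\phi\leq1/4$.

(1). Let $\bs=(\bw,\by)$, $(\bw',\by')=\cS\bs$ and $\Delta=\|U\bs-\bs\|$. By Lemma \ref{lem:gap} and \eqref{eq:key1},
\[
2\sin\phi\,\|\bw\|\leq\|\Phi\cH\bw-\bw\|\leq\|\Phi\bw'-\bw\|+\|\by'-\by\|\leq\sqrt2\,\Delta.
\]
Together with \eqref{eq:key3}, this gives
\[
\|\bs\|\leq\sqrt2\,\|\bw\|+\tfrac32h\Delta\leq\Big(\frac1{\sin\phi}+\tfrac32h\Big)\Delta\leq6h\kappa\,\Delta.
\]
So $I-U$ is invertible and $\eta(U)\leq12h\kappa$.

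(2). By (1) there is a unique fixed point $((\bx,\bz),\by)$. Write its image under $\cS_\bb$ with primes. Then
\[
\bx'=\bx,\qquad\by'=\by,\qquad\bz=-e^{2\ii\phi}\bz'.
\]
By \eqref{eq:key1}, $\bw'=\cH_\bb(\bw)$. Hence $\bw'-\bw=2(B^\T\bu,\bu)$ with $\bu=(\bz'-\bz)/2$, and the midpoint $\bar\bz=(\bz+\bz')/2$ satisfies $B\bx+\bar\bz=\bff$.

Both $\bu$ and $\bar\bz$ are scalar multiples of $\bz$, with factors of modulus $\cos\phi$ and $\sin\phi$. From $\bx'=\bx$ we get $B^\T\bu=0$, and so $B^\T\bar\bz=0$. Thus $\bff=B\bx+\bar\bz$ is an orthogonal decomposition with $\bar\bz$ orthogonal to the range of $B$. This means that $\bx=\bx_*$ and $\bar\bz=\bc/\alpha$. Finally, \eqref{eq:key2} gives
\[
\|\by\|\leq\|\bu\|\leq\|\bz\|=\frac{\|\bc\|}{\alpha\sin\phi}\leq\frac{2.05\|\bc\|}{\sigma}.
\]

(3). We have $\bs_k-\bs_*=U^k(\bs_0-\bs_*)$. Apply \eqref{eq:average} and (1).
\end{proof}

Starting from $\by_0=0$ and $\bz_0=0$ gives \eqref{eq:intro}. If we restart from the average of the whole state every $\lceil24h\kappa\rceil$ cycles, as in \cite{shao23}, then each restart halves the error. So $O(h\kappa\log(1/\eps))$ cycles reduce it by a factor $\eps$.

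\begin{rem}
(1). The smallest example shows the cancellation at work. Let $n=1$, $p=2$, $B_1=B_2=\beta$ and $\bff=(1,-1)^\T$. The original sweep \eqref{eq:reflect} is a translation and has no centre. With $a=\ii\cot\phi$, the two reflections of Algorithm 1 act on $(x,y_0,y_1,z_1,z_2)$ by
\[
(0,-2\beta a,0,1-a,a-1)\mapsto(2\beta a,0,0,1+a,a-1)\mapsto(0,0,-2\beta a,1+a,-1-a).
\]
The rotation and the phase restore the first point, whose $x$-part is $x_*=0$.

(2). For single rows, there is an order for which $\|K_0\|=O(\|G\|)$, by \cite[Theorem 3]{oswald}. With this order, the proof for Algorithm 2 works with $h$ an absolute constant, and gives $\eta(U)=O(\kappa)$.
\end{rem}

\section{Quantum streaming algorithms}\label{sec:stream}

A \emph{quantum streaming algorithm} has a register of qubits, which also holds all of its classical memory and random bits. In one \emph{pass}, for $i=1,\ldots,p$ in this order, it applies an operation that may depend on $(A_i,\bb_i)$ but not on the other blocks. Operations that do not depend on the data can be applied at any time. The block sizes and the parameters below are known in advance. As in communication complexity, we do not count local computation.

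\begin{defn}
In the problem ${\rm LS}(\kappa,\rho)$, where $0\leq\rho\leq1$, the entries of $A$ and $\bb$ are integers with $O(\log(mn))$ bits. It is promised that the singular values of $A$ lie in $[\sigma,\Lambda]$ with $\Lambda/\sigma=\kappa$, that $\|\bc\|\leq\rho\|\bb\|$, and that $\bx_*\neq0$. The task is to output $\ket{\bx_*}$ to error $\eps$.
\end{defn}

This section uses Algorithm 1, so $\alpha=2d\Lambda$. The unitary $\cS$ takes one pass and acts on a space of dimension less than $m+n+4pn$.

\subsection{Simulating the block Householder reflection}\label{sec:simulate}

The sweep acts as $\cH$ only if the auxiliary vector $\by$ has the right value, and we do not know that value. The next lemma removes the need to know it. It is a variant of \cite[Theorem 3.2]{belovs}. The weights come from restarted averaging, and they make the dependence on $\eps$ logarithmic.

\begin{lem}\label{lem:run}
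Let $\cU=\big(\begin{smallmatrix}U_{11}&U_{12}\\U_{21}&D\end{smallmatrix}\big)$ be unitary on $\cX\oplus\cY$, with $\|(I-D)^{-1}\|\leq R$ for some $R\geq1$. For each unit vector $\xi\in\cX$ there are unique vectors $\xi',\bv$ with $\cU(\xi,\bv)=(\xi',\bv)$. For $\eps\leq1/6$, there is a procedure that takes $\xi$, reports success with probability at least $1/3$, and then outputs $\xi'$ to error $\eps$. It applies $\cU$ a total of $N=O(R\log(R/\eps))$ times, never applies $\cU^{-1}$, and works in $\cX^{N}\oplus\cY$.
\end{lem}

\begin{proof}
We must have $\bv=(I-D)^{-1}U_{21}\xi$. Thus $\|\bv\|\leq R$, and $\|\xi'\|=1$ by unitarity. Put $M=\lceil4R\rceil$, $L=\lceil\log_2(R/\eps)\rceil$ and $N=2LM$, and define
\[
q(t)=\sum_{k=0}^{N-1}q_kt^k=\Big(\frac1{LM}\sum_{j=0}^{LM-1}t^j\Big)\Big(\frac1M\sum_{j=0}^{M-1}t^j\Big)^L.
\]
The $q_k$ are nonnegative, sum to $1$, and are at most $2/N$. Hence $\sum_kq_k^2\leq2/N$. Since $\|D\|\leq1$ and $\sum_{j<M}D^j=(I-D^M)(I-D)^{-1}$, we also have
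\[
\|q(D)\|\leq(2R/M)^L\leq\eps/R.
\]

Put $\xi/\sqrt N$ in each of the $N$ copies of $\cX$, and $0$ in $\cY$. For $k=0,\ldots,N-1$, apply $\cU$ to copy $k$ and $\cY$. By induction, the vector in $\cY$ before step $k$ is $(\bv-D^k\bv)/\sqrt N$. So copy $k$ ends with $(\xi'-U_{12}D^k\bv)/\sqrt N$.

Now measure whether the state lies in $\cX^N=\mathbb{C}^N\otimes\cX$ with its first factor proportional to $(q_k)$. On success, the unnormalised state is
\[
\frac{\xi'-U_{12}\,q(D)\bv}{(N\sum_kq_k^2)^{1/2}}.
\]
The numerator is within $\eps$ of $\xi'$, and the denominator is at most $\sqrt2$. The success probability is therefore at least $(1-\eps)^2/2\geq1/3$.
\end{proof}

Let $\widehat\cH=(\cH\otimes I)\oplus I$ denote a controlled call to $\cH$ on a space $\cX$. It equals its own inverse.

\begin{thm}[Simulation by one-way passes]\label{thm:simulate}
Let $\mathcal{C}=V_T\widehat\cH V_{T-1}\cdots V_1\widehat\cH V_0$, where each unitary $V_t$ on $\cX$ takes at most $P$ passes. For $\eps\leq1/6$ there is a streaming algorithm that, given a state $\xi$, reports success with probability at least $1/3$ and then outputs $\mathcal{C}\xi$ to error $\eps$. It uses $\log_2\dim\cX+O(\log(pT/\eps))$ qubits, and its number of passes is
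\[
O\Big((P+1)(T+d)\log\frac{T+d}{\eps}\Big).
\]
\end{thm}

\begin{proof}
We may apply $V_0$ first, so assume $V_0=I$. Let $\widehat\cS=(\cS\otimes I)\oplus I$. It acts on $\cX\oplus\cY_0$, where $\cY_0$ holds the auxiliary vectors and $\dim\cY_0\leq4p\dim\cX$. By Minkowski's inequality, \eqref{eq:key1} and \eqref{eq:key3} remain true for $\widehat\cS$ and $\widehat\cH$.

We perform all $T$ steps of the circuit side by side. Define a unitary $\cU$ on tuples $(\bw_0,\ldots,\bw_{T-1},\by_1,\ldots,\by_T)$ by
\[
(\widehat\bw_t,\by_t')=\widehat\cS(\bw_{t-1},\by_t),\qquad\bw'_{t\bmod T}=V_t\widehat\bw_t,\qquad t=1,\ldots,T.
\]
Controlling on $t$, we can apply $\cU$ in $P+1$ passes. Regard $\bw_0$ as the component in $\cX$, and all the other entries as a vector $\bv\in\cY$. If $\cU$ leaves $\bv$ unchanged, then \eqref{eq:key1} gives $\widehat\bw_t=\widehat\cH\bw_{t-1}$ for every $t$, so $\bw_0'=\mathcal{C}\bw_0$.

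It remains to bound $\|(I-D)^{-1}\|$, where $D$ is the block of $\cU$ on $\cY$. Take $\bw_0=0$ and any $\bv$, and put $\Delta=\|(I-D)\bv\|$. By \eqref{eq:key1}, for $1\leq t<T$,
\[
\|\bw_t\|\leq\|\bw_{t-1}\|+\|\by'_t-\by_t\|+\|\bw'_t-\bw_t\|.
\]
Summing and using the Cauchy--Schwarz inequality gives $\|\bw_t\|\leq\sqrt{2T}\Delta$. So $(\bw_t)_t$ has norm at most $\sqrt2\,T\Delta$. By \eqref{eq:key3}, $(\by_t)_t$ has norm at most $\sqrt2\,T\Delta+2d\Delta$. Hence $\|\bv\|\leq2(T+d)\Delta$, and Lemma \ref{lem:run} applies with $R=2(T+d)$.
\end{proof}

Calls to $\cH$ give a block-encoding at the scale of the operator norm.

\begin{lem}\label{lem:encode}
For every $L\geq1$, there is a matrix $\widetilde A$ with $\|\widetilde A-A\|\leq5^{-L}\Lambda$ that has a block-encoding with normalisation $dL\Lambda$, made with $O(L^2)$ calls to $\cH$.
\end{lem}

\begin{proof}
Let $Q=B^\T B(I+B^\T B)^{-1}$. Then $\|Q\|\leq1/5$, because $\|B\|\leq1/2$. By \eqref{eq:H}, the blocks of $\cH$ that act on $\bx$ are $\cH_{xx}=I-2Q$ and $\cH_{zx}=-2B(I-Q)$. Put
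\[
\widetilde A=A(I-Q^L)=-\frac\alpha2\,\cH_{zx}\sum_{k=0}^{L-1}\Big(\frac{I-\cH_{xx}}2\Big)^k,
\]
and apply Fact \ref{fact:arith}.
\end{proof}

\subsection{For least squares}

We also need to prepare the right-hand sides $\bb$ and $A^\T\bb=\sum_iA_i^\T\bb_i$. The second sum may involve heavy cancellation. We handle this by combining the tree method of \cite{grover} with a linear sketch.

\begin{lem}\label{lem:prepare}
Let $\bg=\sum_i\bg^{(i)}\neq0$ have dimension at most $m$, where $\bg^{(i)}$ is determined by block $i$ and has integer entries of $O(\log(mn))$ bits. There is a unitary on $\tO(1)$ qubits, depending on $\tO(1)$ random bits, that with probability at least $1-\eps$ prepares $\ket\bg$ to error $\eps$. Both this unitary and its inverse take $\tO(1)$ passes.
\end{lem}

\begin{proof}
Pad $\bg$ to dimension $2^\ell$ with $\ell\geq1$. For a dyadic interval $J$, let $\bg_J$ be the restriction of $\bg$ to $J$. Apply Fact \ref{fact:ams} with $\delta=1/(6\ell)$ and take a union bound. With probability at least $1-\eps$, every $F_J=F(\Omega\bg_J)$ is within a factor $1\pm\delta$ of $\|\bg_J\|^2$. Assume this holds.

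Controlled on $J$, one pass adds $\Omega\bg_J=\sum_i\Omega\bg_J^{(i)}$ to a work register, and one pass subtracts it. The same is true for an entry $g_j$. We access the data in no other way, so inverting the circuit needs only forward passes.

Descend the binary tree of intervals. At each level, compute the two numbers $F_J$ of the children, split the squared amplitude in their ratio, and uncompute. This prepares $\sum_j\sqrt{\pi_j}\ket j$, where
\[
\pi_j\geq\Big(\frac{1-\delta}{1+\delta}\Big)^\ell\frac{g_j^2}{\|\bg\|^2}\geq\frac{2g_j^2}{3\|\bg\|^2}.
\]
Let $F_0=F(\Omega\bg)$. Compute $\pi_j$, $g_j$ and $F_0$, set a flag with amplitude $g_j/(2\sqrt{\pi_jF_0})\in[-1,1]$, and uncompute. Wherever one of these rotations is undefined, do nothing. The flagged component is $\bg/(2\sqrt{F_0})$, whose norm is at least $1/3$. Amplitude amplification completes the proof.
\end{proof}

\begin{thm}[Upper bound for least squares]\label{thm:upper}
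For every partition and order of the rows, ${\rm LS}(\kappa,\rho)$ can be solved with $\tO(1)$ qubits in $\tO(\kappa+\rho\kappa^2)$ passes.
\end{thm}

\begin{proof}
We build a circuit on $\tO(1)$ qubits that makes $\tO(\kappa+\rho\kappa^2)$ calls to $\cH$ and to the unitary of Lemma \ref{lem:prepare}.

Suppose first that $\rho\leq1/2$. Consider the augmented system
\[
\begin{pmatrix}0&A^\T\\A&\sigma I\end{pmatrix}\begin{pmatrix}\bx_*\\ \bc/\sigma\end{pmatrix}=\begin{pmatrix}0\\ \bb\end{pmatrix}.
\]
Each eigenvalue of its matrix is $\sigma$ or $\sigma/2\pm(\sigma^2/4+\sigma_j^2)^{1/2}$ for a singular value $\sigma_j$ of $A$. So the inverse has norm at most $2/\sigma$. By Lemmas \ref{lem:encode} and \ref{lem:prepare} and Facts \ref{fact:arith} and \ref{fact:qls}, the normalised solution can be prepared with $\tO(\kappa)$ calls. Since $\Lambda\|\bx_*\|\geq\|A\bx_*\|\geq\|\bb\|/2$, we have $\|\bc\|/\sigma\leq2\rho\kappa\|\bx_*\|$. The first component of this state therefore has norm at least $1/(1+2\rho\kappa)$. Amplitude amplification gives $\ket{\bx_*}$ with $\tO(\kappa+\rho\kappa^2)$ calls.

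If $\rho>1/2$, apply Fact \ref{fact:qls} to $A^\T A\bx_*=A^\T\bb$, preparing the right-hand side by Lemma \ref{lem:prepare}. This takes $\tO(\kappa^2)$ calls.

Replacing $A$ by $\widetilde A$ in either square matrix changes the solution by a relative error $O(\kappa^25^{-L})$. We take $5^{-L}$ and all other intermediate errors to be a sufficiently large fixed power of $\eps/(mn\kappa)$, which costs only polylogarithmic factors. By inserting calls to $\cH$ whose control is off, we may assume that each $V_t$ contains at most one state preparation or its inverse. Now apply Theorem \ref{thm:simulate} with $P=\tO(1)$, repeating up to $O(\log(1/\eps))$ times until it succeeds.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Two parties}

The idea is that a least squares solution can magnify an inner product by a factor $\rho\kappa^2$.

\begin{thm}[Lower bound for least squares]\label{thm:lower}
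Let $\kappa$ be sufficiently large and $0\leq\rho\leq1$. Suppose that Alice holds $(A_1,\bb_1)$ and Bob holds $(A_2,\bb_2)$. Solving ${\rm LS}(\kappa,\rho)$ to error $1/100$ requires $\Omega(\kappa+\rho\kappa^2)$ qubits of communication. This holds for some $m,n=O(\kappa+\rho\kappa^2)$, even with prior entanglement.
\end{thm}

\begin{proof}
Let $\tau$ be the power of two with $6/\kappa\leq\tau<12/\kappa$. If $\rho<\tau$, replace $\rho$ by $0$, and otherwise round it down to a power of two. This only restricts the problem, and it changes $\kappa+\rho\kappa^2$ by at most a constant factor. Let $N$ be the largest power of four with $4N\leq\max(1/\tau,\rho/\tau^2)$, so that $N=\Theta(\kappa+\rho\kappa^2)$.

Given the sets of Fact \ref{fact:razborov}, Alice and Bob use their indicator vectors to form
\[
\ba=\Big(\frac{\mathbf{1}_{J_1}}{2\sqrt N},\ \frac12\Big),\qquad
\bv=\Big(\frac{\mathbf{1}_{J_2}}{2\sqrt N},\ -\frac18\Big),\qquad
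\delta:=\langle\ba,\bv\rangle=\frac{|J_1\cap J_2|-N/4}{4N}.
\]
Both vectors have norm at most $1$, and the parties must decide whether $\delta=0$. If $\delta\neq0$, then by the choice of $N$,
\begin{equation}\label{eq:cases}
\text{either}\quad|\delta|\geq\tau,\qquad\text{or}\quad|\delta|<\tau\ \text{ and }\ \rho|\delta|\geq\tau^2.
\end{equation}

We use two systems in the unknowns $\bx=(t_1,t_2,\bu)\in\mathbb{R}\times\mathbb{R}\times\mathbb{R}^{N+1}$. In both, Alice's equations are $\bu-t_1\ba=0$. Bob's equations are
\begin{align*}
\text{(I)}\quad&t_1=1,\qquad\langle\bv,\bu\rangle-\tau t_2=0,\qquad0=0;\\
\text{(II)}\quad&\tau t_1=0,\qquad\langle\bv,\bu\rangle=\rho,\qquad t_2=1.
\end{align*}

First we check the promises. Both matrices have norm at most $2$. In (I), solving for the unknowns in turn gives $|t_1|\leq\|A\bx\|$, $\|\bu\|\leq\sqrt2\|A\bx\|$ and $|t_2|\leq\sqrt3\|A\bx\|/\tau$. In (II),
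\[
\|\bx\|^2\leq3t_1^2+t_2^2+2\|\bu-t_1\ba\|^2\leq3\|A\bx\|^2/\tau^2.
\]
So all singular values lie in $[\tau/3,2]\subseteq[2/\kappa,2]$. System (I) is consistent. In (II), the point $(0,1,0)$ has residual $\rho\leq\rho\|\bb\|$. Multiplying all entries by a common power of two makes them integers with $O(\log N)$ bits.

The solution of (I) is $(1,\delta/\tau,\ba)$. Measuring it gives the coordinate $t_2$ with probability $0$ if $\delta=0$, and with probability at least $1/3$ in the first case of \eqref{eq:cases}.

In (II) we have $t_2=1$. For fixed $t_1$, the squared residual is smallest at
\[
\bu=t_1\ba+\frac{\rho-\delta t_1}{1+\|\bv\|^2}\,\bv,
\qquad\text{where it equals}\qquad
\frac{(\rho-\delta t_1)^2}{1+\|\bv\|^2}+\tau^2t_1^2.
\]
Minimising over $t_1$ gives
\[
t_1=\frac{\rho\,\delta}{\delta^2+(1+\|\bv\|^2)\tau^2}.
\]
In particular $0\leq\delta t_1\leq\rho$, so $\|\bu\|\leq|t_1|+1$. If $\delta=0$, then $t_1=0$. In the second case of \eqref{eq:cases} we have $|t_1|\geq1/3$, and measuring the solution gives the coordinate $t_1$ with probability at least
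\[
\frac{t_1^2}{t_1^2+1+(|t_1|+1)^2}\geq\frac1{26}.
\]

Allowing for the error $1/100$, both probabilities are at most $0.01$ if $\delta=0$, and one of them exceeds $0.028$ if $\delta\neq0$. A constant number of runs on the two systems therefore decides whether $\delta=0$. By Fact \ref{fact:razborov}, the protocol uses $\Omega(N)$ qubits.
\end{proof}

\subsection{Streams and the coordinator model}

\begin{cor}\label{cor:tight}
Let $\eps=1/100$. The following bounds hold, with the lower bounds understood in the worst case over the dimensions.
\begin{enumerate}
\item With polylogarithmically many qubits, the number of passes needed for ${\rm LS}(\kappa,\rho)$ is $\widetilde\Theta(\kappa+\rho\kappa^2)$. This holds both for two blocks and for single rows.
\item In the coordinator model with $p$ parties, $\tO(p(\kappa+\rho\kappa^2))$ qubits of communication suffice. If the number of qubits sent on each link is fixed in advance, then $\Omega(p(\kappa+\rho\kappa^2))$ are necessary.
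\end{enumerate}
\end{cor}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper}. In the coordinator model, the referee performs a pass by lending the register to each party in turn.

For the lower bound in (1), place Alice's rows before Bob's. An algorithm with $S$ qubits and $P$ passes gives a protocol with at most $2PS$ qubits, so $PS=\Omega(\kappa+\rho\kappa^2)$.

For (2), let Alice play the party with the least used link. Bob plays the referee and all the other parties, giving his equations to one of them and filling the remaining rows with zeros. By Theorem \ref{thm:lower}, the least used link carries $\Omega(\kappa+\rho\kappa^2)$ qubits.
\end{proof}

\begin{rem}
Take $p=2$ and $\rho=1/2$ in Theorem \ref{thm:lower}. Then $\gamma=\|A\bx_*\|/\|\bb\|\geq\sqrt3/2$ and $m,n=O(\kappa^2)$, yet $\Omega(\kappa^2)$ qubits are needed. So the bound $\tO(p^{1.5}\kappa/\gamma)$ in \cite[Table 2]{montanaro}, which is derived there from a pseudoinverse bound in \cite{chakraborty}, cannot hold for inconsistent systems. This does not affect the consistent case, or the results of \cite{montanaro} in which one party holds all of $A$.
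\end{rem}

\subsection{Some final comments}

Algorithms 1 and 2 need bounds on the extreme singular values and use complex arithmetic. On a classical computer they match the worst-case iteration count of conjugate gradients up to the factor $h$, and we do not claim that they are faster. Their distinguishing property is that they reach this rate, and the exact least squares solution, with a cycle made entirely of isometries. We have not determined whether the factor $\log p$ is necessary for a one-way cycle. We also leave open the exact dependence on $p$ in the coordinator model when the communication pattern may depend on the data.

\end{document}
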